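\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\T}{^{\top}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Robust Personalization with Sparse Sheaf Collaboration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sheaf collaboration personalizes federated learning by tying client models together through local linear relations. We study how many personalized degrees of freedom such relations can leave if the server must repair the reports of a constant fraction of $N$ clients while amplifying noise by only a constant. This is the question of whether the kernel of a sparse matrix can be a Euclidean section of $\ell_1^N$, the real analogue of a good low-density parity-check code. Scalar collaboration weights allow $O(1)$ degrees of freedom. We prove that sheaves of bounded degree, stalk dimension and precision allow $\Omega(N/\log N)$, and never more than $O(N/\log\log N)$. Hence good real low-density codes of bounded precision do not exist, which was previously known for random matrices. We also construct Euclidean sections of dimension $0.99N$ defined by relations of weight $\exp(O(\sqrt{\log N\log\log N}))$. Earlier constructions use weight $N^{\Omega(1)}$, and random or well-conditioned relations require it. As a by-product, bounded-precision linear circuits need size $\Omega(N\log\log N)$ to approximate the normalized Walsh--Hadamard transform, with no assumption on their conditioning.
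\end{abstract}

\section{Introduction}

Personalized federated learning (PFL) serves each client its own model while using the data of the others. FedSheafHN \cite{liang} does so by placing a cellular sheaf on a nearest-neighbor graph of clients and diffusing client descriptors over it. Its authors report three benefits. The sheaf expresses relations that a similarity score cannot, the server cost grows slowly with the number of clients, and accuracy holds up when malicious clients send arbitrary descriptors. The evidence for these benefits is experimental, and their theorems do not treat malicious clients.

This paper studies whether \textbf{personalization, sparsity and robustness can hold together}. Linear sheaf diffusion preserves exactly the global sections of the sheaf, so the dimension of the section space counts the personalized degrees of freedom. Robustness requires that \textbf{no global section is concentrated on a few clients}, because otherwise those clients can move their neighborhood without being contradicted. This raises two questions.
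\begin{enumerate}[align=left,label=\textbf{Q\arabic*}]
\item \textbf{How much personalization can a robust sheaf of bounded local complexity support?}
\item \textbf{How complex must the relations be if the degrees of freedom are proportional to the number of clients?}
\end{enumerate}

Over a finite field, low-density parity-check (LDPC) codes have bounded local complexity, linear dimension and linear distance \cite{gallager,ss}. Real reports are noisy, so the server must also exclude sections that are only \emph{approximately} concentrated. Random sparse matrices fail this test \cite{gmm}, and the known sparse constructions pass it only when each relation involves $N^{\Omega(1)}$ coordinates \cite{glw}. These results leave open what carefully designed sparse relations can do.

For Q1, we show that the answer is nearly linear in $N$ but never linear. The obstruction is arithmetic, and it holds on every graph. For Q2, we show that polynomial complexity is unnecessary. The reason is that the dense Walsh--Hadamard transform coincides with a sparse matrix on a large subspace, and this subspace is itself cut out by sparse equations. The paper makes four contributions.
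\begin{itemize}
\item Every robust model of bounded local complexity has dimension $O(N/\log\log N)$, even with $O(N)$ hidden variables (Theorem~\ref{thm:ceiling}).
\item There are robust sheaves of degree five and stalk dimension at most four with $\Omega(N/\log N)$ independent global sections (Theorem~\ref{thm:sheaf}).
\item At dimension $(1-\alpha)N$, relations of weight $W$ achieve noise amplification $N^{O(\log\log W/\log^2W)}$ (Theorem~\ref{thm:linear}). The previous exponent was $O(1/\log W)$, which is optimal for random and for well-conditioned matrices.
\item Theorem~\ref{thm:ceiling} yields targeted attacks by a constant number of clients, and superlinear lower bounds for linear circuits (Corollaries~\ref{cor:target} and~\ref{cor:circuit}).
\end{itemize}

\noindent\emph{Notations}: We write $[N]=\{1,\dots,N\}$ and use natural logarithms. The symbol $\norm{\cdot}$ is the Euclidean or operator norm, and $\norm{\cdot}_F$ is the Frobenius norm. For a set $S$ of clients or coordinates, $v_S$ is $v$ with all entries outside $S$ set to zero. For a matrix $B$, $B_\Omega$ consists of the rows in $\Omega$. The \emph{weight} of an integer matrix is the largest $\ell_1$ norm of its rows and columns. It bounds the entries, the number of nonzeros in each row and column, and the operator norm.

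\section{Related work}

\subsection{Federated Learning}
\paragraph{Sheaves in PFL}
Sheaf Laplacians \cite{hg} and neural sheaf diffusion \cite{bodnar} have been combined with hypernetworks \cite{nguyen,liang} and used to align client representations \cite{dacunto}. These works learn a sheaf. We ask what any sheaf of a given complexity can guarantee.

\paragraph{Malicious Clients}
Toso et al.\ \cite{toso} robustly aggregate a shared representation and keep personalized heads local. In our setting the personalized parameters themselves must be recovered from partly corrupted reports. This is error correction over the reals \cite{ct}.

\subsection{Euclidean Sections}
\paragraph{Sparse Constructions}
Kashin \cite{kashin} proved that $\R^N$ has subspaces of proportional dimension on which $\norm v_1$ and $\sqrt N\norm v$ are within a constant factor, called the distortion. Guruswami, Lee and Razborov \cite{glr} built almost Euclidean sections from expander codes. Guruswami, Lee and Wigderson \cite{glw} obtained distortion $N^{O(1/\log W)}$ from relations on $W$ coordinates. Guruswami, Manohar and Mosheiff \cite{gmm} showed that kernels of random sparse biregular sign matrices have distortion $N^{\Omega(1/\log W)}$. Their proof uses the tree-like neighborhoods and the least singular value of a random matrix. Theorem~\ref{thm:ceiling} has a weaker rate but needs neither property.

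\paragraph{Sources of the Techniques}
Lemma~\ref{lem:luck} is L\"uck's argument from the theory of $L^2$-invariants \cite{luck}. Approximating a function of a sparse matrix by a polynomial is classical \cite{dms}. Lemma~\ref{lem:tanner} is a form of the spread-boosting argument of \cite{glr,glw}. Interpolating parity on the typical Hamming weights is the idea behind the non-rigidity of the Walsh--Hadamard matrix, proved by Alman and Williams \cite{aw}. For our purpose the subspace on which the interpolation is exact must also have sparse equations, which Lemma~\ref{lem:hadamard} provides.

\paragraph{Linear Circuits}
Morgenstern's determinant bound \cite{morgenstern} applies to the unnormalized Fourier transform. Ailon's bound \cite{ailon} covers the normalized transform when the intermediate maps are well conditioned. Corollary~\ref{cor:circuit} assumes bounded precision instead, and it allows constant approximation error.

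\section{Methodology}

\subsection{The Robust Personalization Framework}
Client $i\in[N]$ has a parameter $\theta_i$ with at most $d$ real coordinates. The profile $\theta=(\theta_i)_{i\in[N]}$ lies in a known subspace $V$ of dimension $k\ge1$. The server receives
\[
y=\theta+\xi+e .
\]
The vector $\xi$ collects estimation noise and model misspecification. The vector $e$ is arbitrary on an unknown set of at most $f$ compromised clients and zero elsewhere. The server must estimate the whole profile. Define the \emph{amplification}
\[
\Lambda(V,f)=\sup\Big\{\frac{\norm v}{\norm{v_{S^c}}}:\ v\in V\setminus\{0\},\ S\subseteq[N],\ |S|\le f\Big\}\in[1,\infty].
\]
The following standard fact, proved in Appendix~\ref{app:tools}, explains the name.

\begin{proposition}\label{prop:minimax}
Let $f$ be an integer, and let $c^\ast$ be the infimum of the constants $c$ for which some estimator satisfies $\norm{\hat\theta(y)-\theta}\le c\norm\xi$ for all $\theta,\xi,e$ as above. Then $\Lambda(V,2f)\le c^\ast\le2\Lambda(V,2f)$.
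\end{proposition}

A family of subspaces is \emph{robust} if $\Lambda(V,\delta N)=O(1)$ for a constant $\delta>0$. For bounded $d$, this is equivalent to having bounded distortion \cite{glr}.

\subsection{Sheaf Collaboration}
\paragraph{Global Sections}
A cellular sheaf on a graph of clients has a stalk at each vertex and edge, and a restriction map $\calF_{i\unlhd e}$ for each incident pair. A profile is a global section if $\calF_{i\unlhd e}\theta_i=\calF_{j\unlhd e}\theta_j$ on every edge $e=\{i,j\}$. The global sections form the kernel of the sheaf Laplacian $L_\calF$.

Suppose all restriction maps are invertible, as they are for scalar weights and orthogonal bundles. Then each connected component carries at most $d$ independent sections. If $\Lambda(V,\delta N)<\infty$, each component with a nonzero section has more than $\delta N$ clients. Hence $k\le d/\delta$.

\paragraph{Local Models}
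A \emph{local model} of size $n$ and weight $W\ge2$ is an integer matrix $A=[A_v\ A_h]$ with $n$ columns and weight at most $W$. It defines the profile space
\[
V=\{\theta:\ A_v\theta+A_hh=0\text{ for some }h\}.
\]
The hidden variables $h$ are neither observed nor scored. The model is \emph{direct} if there are none.

A sheaf of degree $K$, with vertex and edge stalks of dimension at most $d$ and integer entries bounded by $B$, is a direct model of size at most $dN$ and weight $2KdB$. Clearing denominators covers every fixed finite set of rational entries, and therefore every fixed machine number format.

\subsection{Theoretical Basis}
\paragraph{Impossibility Guarantee}
The first result applies to every local model. It is proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:ceiling}
Let $V$ have dimension $k$ and be defined by a local model of size $n$ and weight $W$. For every integer $t\ge2$ and every $f\ge(W^2+1)^t$,
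\[
\Lambda(V,f)^2\ \ge\ \frac{k\log t}{96\,n\log W}.
\]
In particular, suppose $n=O(N)$ and $\Lambda(V,N^c)=O(1)$ for a constant $c>0$. If $W=O(1)$, then $k=O(N/\log\log N)$. If $k=\Omega(N)$, then $W\ge(\log N)^{\Omega(1)}$.
\end{theorem}

\paragraph{Personalization Guarantees}
The next two results are proved in Appendix~\ref{app:upper}. The first comes within a factor of order $\log N/\log\log N$ of the ceiling above.

\begin{theorem}\label{thm:sheaf}
There are absolute constants $\delta,C>0$ with the following property. For every large $N$ there is a cellular sheaf on a graph with $N$ vertices and maximum degree five, with stalks of dimension at most four and entries in $\{0,\pm1,\pm2\}$, whose space $V$ of global sections satisfies
\[
\dim V\ge\frac{N}{128\log N},\qquad \Lambda(V,\delta N)\le C .
\]
\end{theorem}

\begin{theorem}\label{thm:linear}
For every $\alpha\in(0,1)$ there are $\delta,C>0$ with the following property. For all $N,W\ge C$ there is a direct model of weight at most $W$, with one coordinate per client, such that
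\[
\dim V\ge(1-\alpha)N,\qquad \Lambda(V,\delta N)\le C\,N^{C\log\log W/\log^2W}.
\]
In particular, weight $\exp(O(\sqrt{\log N\log\log N}))$ suffices for bounded amplification.
\end{theorem}

\section{Further Discussions}

\begin{table}[t]
\centering
\caption{Dimension and amplification against $\delta N$ compromised clients, for fixed $\alpha$ and small fixed $\delta$.}
\label{tab}
\medskip
\begin{tabular}{llll}
\toprule
Relations & Dimension & Amplification & Source\\
\midrule
Invertible restriction maps & $>d/\delta$ & $\infty$ & Section 3.2\\
Random signs, weight $W$ & $(1-\alpha)N$ & $N^{\Omega(1/\log W)}$ & \cite{gmm}\\
Expander codes, weight $W$ & $(1-\alpha)N$ & $N^{O(1/\log W)}$ & \cite{glw}\\
\midrule
Any bounded sheaf & $k$ & $\Omega(\sqrt{(k/N)\log\log N})$ & Theorem~\ref{thm:ceiling}\\
Constructed bounded sheaf & $\Omega(N/\log N)$ & $O(1)$ & Theorem~\ref{thm:sheaf}\\
Constructed, weight $W$ & $(1-\alpha)N$ & $O(1)\cdot N^{O(\log\log W/\log^2W)}$ & Theorem~\ref{thm:linear}\\
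\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} compares the results with earlier bounds. The numbered statements in this section are proved in Appendix~\ref{app:lower}.

\paragraph{Targeted Attacks}
The obstruction persists under random noise. Let each client have one coordinate, and let $\xi$ be standard Gaussian. A client working alone has squared risk $1$. Without attackers, projection onto $V$ lowers the average risk to $k/N$. A constant number of attackers can remove this benefit from a chosen honest client.

\begin{corollary}\label{cor:target}
Fix $W,C_0$ and $\rho,\eta\in(0,1)$. There is an integer $f$, independent of $N$, such that the following holds in every local model with weight $W$, size at most $C_0N$ and $k\ge\rho N$. For at least $\rho N/4$ clients $i$, some $f$ or fewer other clients can force the minimax squared risk for $\theta_i$ to be at least $1-\eta$ by reporting zeros.
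\end{corollary}

\paragraph{Effect of Conditioning}
Well-conditioned relations cannot achieve Theorem~\ref{thm:linear}, even with real entries.

\begin{proposition}\label{prop:cond}
Let $A$ be a real matrix with $n$ columns and at most $s$ nonzeros in each row and column. Suppose its nonzero singular values are within a factor $\kappa$ of each other, and $V=\ker A$ has dimension $k$. Then $\Lambda(V,(s^2+1)^t)\ge\sqrt{k/n}\,e^{t/\kappa^2}$ for every integer $t\ge1$.
\end{proposition}

For bounded $\kappa$ and $k=\Omega(n)$, this recovers the exponent $\Omega(1/\log s)$. The matrices of Theorem~\ref{thm:linear} are therefore ill conditioned. Estimation over their kernels is still stable, because Proposition~\ref{prop:minimax} depends only on $V$.

\paragraph{Realization by One Diffusion Step}
The relations of Theorem~\ref{thm:linear} involve more than two clients, but one sheaf diffusion step evaluates all of them. Keep a basis of the rows of $A$ and pad it to an $N\times N$ matrix. If $W\le N/2$, Hall's theorem lets us reorder the rows so that the diagonal is zero. Give each client the stalk $\R^2$. For each $A_{ij}\ne0$, add an edge with restriction maps $(x,x')\mapsto x$ at $j$ and $(x,x')\mapsto A_{ij}x'$ at $i$. The degree is at most $2W$, and the second channel of $(I-L_\calF)(\theta,0)$ is $A\theta$.

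\paragraph{Efficient Recovery}
The usual $\ell_1$ decoder \cite{ct,glw} applies to both constructions. Suppose $\Lambda(V,\delta N)\le\Lambda_0$. Removing the clients that own the $\lfloor\delta N\rfloor$ largest entries of $v\in V$ gives $\norm v\le\Lambda_0\norm v_1/\sqrt{\delta N}$. Thus $\norm{v_S}_1\le\norm v_1/4$ whenever $|S|\le\delta N/(16d\Lambda_0^2)$. Let the compromised set $S$ be this small, let $\hat\theta$ minimize $\norm{y-\hat\theta}_1$ over $V$, and put $v=\hat\theta-\theta$. Optimality gives $\norm{v_{S^c}}_1-\norm{v_S}_1\le2\norm\xi_1$. Hence $\norm v_1\le4\norm\xi_1$ and $\norm v\le4\Lambda_0\sqrt{d/\delta}\,\norm\xi$.

\paragraph{Computational Cost}
Because it allows hidden variables, Theorem~\ref{thm:ceiling} also bounds the cost of computations. A \emph{linear circuit} over a set $\Gamma$ has gates $au+bv$ with $a,b\in\Gamma$. Depth and fan-out are unrestricted. A matrix $B$ is a \emph{restricted isometry of order $q$} if $\frac12\norm x^2\le\norm{Bx}^2\le\frac32\norm x^2$ for all $x$ with at most $q$ nonzeros.

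\begin{corollary}\label{cor:circuit}
Fix a finite set $\Gamma\subset\mathbb Q$ and $c>0$. A linear circuit over $\Gamma$ computing $x\mapsto Mx$ on $\R^N$ has $\Omega(N\log\log N)$ gates in each of the following cases.
\begin{enumerate}[label=(\alph*)]
\item $\norm{M-U}\le\frac12$ for an orthogonal matrix $U$ with all $|U_{ij}|\le N^{-c}$, such as the normalized Walsh--Hadamard matrix.
\item $M$ has at most $N/2$ rows and is a restricted isometry of order $cN$.
\end{enumerate}
\end{corollary}

\paragraph{Limitations}
The bounds do not match. The answer to Q1 lies between $N/\log N$ and $N/\log\log N$, and the answer to Q2 between $(\log N)^{\Omega(1)}$ and $\exp(O(\sqrt{\log N\log\log N}))$. Theorem~\ref{thm:ceiling} needs bounded precision. A version for arbitrary real entries would give superlinear lower bounds for unrestricted linear circuits computing the Walsh--Hadamard transform. Finally, the results are asymptotic and concern linear profile spaces. They do not show that training finds these sheaves, or that a given population of clients fits them.

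\section{Conclusion}
Against a constant fraction of malicious clients, scalar collaboration supports a bounded number of personalized degrees of freedom. Bounded sheaves support nearly linearly many, but no bounded sheaf supports linearly many, whatever its graph. Linear dimension becomes possible with relations of subpolynomial weight, below the barrier that holds for random and well-conditioned matrices.

\appendix

\section{Appendix - Preliminaries}\label{app:tools}
Unless a division into clients is specified, each coordinate is its own client.

\subsection{Published Results}
The constructions use three published theorems.
\begin{enumerate}[label=(F\arabic*)]
\item \cite{bddw} For every $\beta\in(0,1)$ there is $\eta\in(0,1)$ such that, for all large $b$, some $\lfloor\beta b\rfloor\times b$ matrix with entries $\pm1$ has a scalar multiple that is a restricted isometry of order $\eta b$.
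\item \cite{rv} Fix $\beta\in(0,1)$. For all large $N$ and every orthogonal $N\times N$ matrix $H$ with entries $\pm N^{-1/2}$, there is a set $\Omega$ with $|\Omega|\le\beta N$ such that $\sqrt{2/\beta}\,H_\Omega$ is a restricted isometry of order $N/\log^5N$. (Keep each row with probability $\beta/2$. By \cite{rv}, an expected $O(q\log^4N)$ rows suffice for order $q$.)
\item \cite{mss} For all $n_0$ and all $b\ge3$, there is a $b$-regular bipartite multigraph with $n_0$ vertices on each side whose biadjacency matrix has norm at most $2\sqrt b$ on vectors with zero sum.
\end{enumerate}

\subsection{Basic Facts}
\begin{lemma}\label{lem:rip}
If $B$ has $n$ columns and is a restricted isometry of order $q\ge1$, then $\Lambda(\ker B,q)^2\le1+2\norm B^2$ and $\norm B^2\le\frac32\lceil n/\lfloor q\rfloor\rceil$.
\end{lemma}
\begin{proof}
If $Bv=0$ and $|S|\le q$, then $\norm{v_S}^2\le2\norm{Bv_S}^2=2\norm{Bv_{S^c}}^2\le2\norm B^2\norm{v_{S^c}}^2$. For the second claim, split a vector into blocks of at most $\lfloor q\rfloor$ coordinates, and use the triangle and Cauchy--Schwarz inequalities.
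\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:minimax}]
Choose $\hat\theta\in V$, and $\hat e$ supported on at most $f$ clients, to minimize $\norm{y-\hat\theta-\hat e}$. The minimum is at most $\norm\xi$. If $S$ is the union of the supports of $e$ and $\hat e$, then $\norm{(\hat\theta-\theta)_{S^c}}\le2\norm\xi$. This proves the upper bound.

For the lower bound, take $v\in V$ and a disjoint union $S=S_1\cup S_2$ with $|S_1|,|S_2|\le f$. The observation $y=v_{S_1}-v_{S_2}$ arises from $\theta=v$ with $S_2$ compromised, and from $\theta=-v$ with $S_1$ compromised. In both cases $\norm\xi=\norm{v_{S^c}}$, and in one of them the error is at least $\norm v$.
\end{proof}

\section{Appendix - Impossibility Proofs}\label{app:lower}

\subsection{Localization}
\begin{lemma}\label{lem:luck}
Let $B$ be an integer matrix with at most $n$ columns and $\norm B\le W$, where $W\ge2$. For $u>1$, at most $n\log W/\log u$ singular values of $B$ lie in $(0,1/u)$.
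\end{lemma}
\begin{proof}
Up to sign, the product of the nonzero eigenvalues of $B\T B$ is a nonzero coefficient of its characteristic polynomial, so it is at least $1$. If $j$ singular values lie in $(0,1/u)$, then $1\le u^{-j}W^n$.
\end{proof}

\begin{lemma}\label{lem:sparse}
Let $P$ be the orthogonal projector onto the profile space $V$ of a local model of size $n$ and weight $W$. For every integer $t\ge2$, there is a matrix $F$ with at most $(W^2+1)^t$ nonzeros in each column such that
\[
\norm{P-F}_F^2\le\frac{96\,n\log W}{\log t}.
\]
\end{lemma}
\begin{proof}
If $t<W^{16}$, the right side exceeds $n$ and $F=0$ works. Otherwise put $u=t^{1/8}\ge W^2$ and $\nu=n\log W/\log u$. Since $(\log u)/u<\log2$, we have $n/u\le\nu$.

\emph{Step 1: shrinking the hidden variables.} Let $A_u=[A_v\ \ u^2A_h]$, so that
\[
\ker A_u=\{(\theta,h/u^2):(\theta,h)\in\ker A\}.
\]
Let $P'$ be the orthogonal projector onto $\ker A_u$, and let $\tilde P$ be the one onto $V\oplus\ker A_h$. Both have rank $\dim\ker A$. Therefore $\norm{\tilde P-P'}_F^2=2\norm{(I-P')\tilde P}_F^2$.

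Let $V'$ consist of those $\theta\in V$ for which $A_v\theta$ is orthogonal to the left singular vectors of $A_h$ with singular values in $(0,1/u)$. By Lemma~\ref{lem:luck}, $V'$ has codimension at most $\nu$ in $V$. For $\theta\in V'$, the least-norm solution of $A_hh=-A_v\theta$ satisfies $\norm h\le uW\norm\theta$. So $(\theta,0)$ is within distance $(W/u)\norm\theta$ of $\ker A_u$. Also, $0\oplus\ker A_h\subseteq\ker A_u$. Summing over orthonormal bases of $V'$, of its orthogonal complement in $V$, and of $\ker A_h$, we get
\[
\norm{\tilde P-P'}_F^2\le2\big(nW^2/u^2+\nu\big)\le4\nu .
\]

\emph{Step 2: diffusion.} We have $A_uA_u\T\succeq AA\T$, and the two matrices have equal rank. By Lemma~\ref{lem:luck} applied to $A$, at most $\nu$ singular values of $A_u$ lie in $(0,1/u)$. Moreover $\norm{A_u}\le u^2W$. Put
\[
\tilde F=\Big(I-\frac{A_u\T A_u}{u^4W^2}\Big)^t .
\]
Its eigenvalues lie in $[0,1]$ and equal $1$ on $\ker A_u$. A singular value of at least $1/u$ gives an eigenvalue of at most $\exp(-t/(u^6W^2))\le e^{-u}$. Hence $\norm{\tilde F-P'}_F^2\le\nu+ne^{-2u}\le2\nu$.

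The two steps give $\norm{\tilde F-\tilde P}_F^2\le(2+\sqrt2)^2\nu\le12\nu=96n\log W/\log t$. Each column of $A_u\T A_u$ has at most $W^2$ nonzeros, so each column of $\tilde F$ has at most $(W^2+1)^t$. Let $F$ be the block of $\tilde F$ on the visible coordinates. The same block of $\tilde P$ is $P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ceiling}]
Take $F$ from Lemma~\ref{lem:sparse}. For each visible coordinate $i$, with basis vector $e_i$, let $S_i$ be the set of clients that own a nonzero entry of $Fe_i$. Then $|S_i|\le f$, $Pe_i\in V$, and $\norm{(Pe_i)_{S_i^c}}\le\norm{(P-F)e_i}$. We may assume $\Lambda(V,f)<\infty$, and then
\[
k=\sum_i\norm{Pe_i}^2\le\Lambda(V,f)^2\,\norm{P-F}_F^2 .
\]
This is the stated inequality. For the last two claims we may assume $W\le\log N$. Taking $t=\lfloor c\log N/\log(W^2+1)\rfloor$ then gives $\log t\ge\frac12\log\log N$ for large $N$.
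\end{proof}

\subsection{Consequences}
\begin{proof}[Proof of Corollary~\ref{cor:target}]
Choose $t$, independently of $N$, so that Lemma~\ref{lem:sparse} gives $\norm{P-F}_F^2\le\eta\rho^3N/16$. Let $f=\lceil(W^2+1)^t\rceil$. Since $P_{ii}\le1$ and $\sum_iP_{ii}\ge\rho N$, at least $\rho N/2$ clients have $P_{ii}\ge\rho/2$. At most $\rho N/4$ clients have $\norm{(P-F)e_i}^2>\eta\rho^2/4$. So at least $\rho N/4$ clients satisfy $P_{ii}>0$ and $\norm{(P-F)e_i}^2\le\eta P_{ii}^2$.

For such a client $i$, let the clients in $S=\operatorname{supp}(Fe_i)\setminus\{i\}$ report zeros. Restrict attention to profiles $\theta=aPe_i$ with $a\in\R$. This is a Gaussian location model with Fisher information $\mathcal I=\norm{(Pe_i)_{S^c}}^2\le(1+\eta)P_{ii}^2$. The minimax risk for $\theta_i=aP_{ii}$ is $P_{ii}^2/\mathcal I\ge1-\eta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cond}]
The matrix $F=(I-A\T A/\norm A^2)^t$ has at most $(s^2+1)^t$ nonzeros in each column, and $\norm{F-P}\le(1-\kappa^{-2})^t\le e^{-t/\kappa^2}$. Choose $i$ with $\norm{Pe_i}^2\ge k/n$. Outside the support of $Fe_i$, the vector $Pe_i\in V$ has norm at most $e^{-t/\kappa^2}$.
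\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:circuit}]
Suppose the circuit has $L$ gates. Give each value a chain of copies, with one copy for each use. Write one equation for each gate and each copy, and clear denominators. The resulting integer system has $O(N+L)$ variables, and its weight is bounded in terms of $\Gamma$. By Theorem~\ref{thm:ceiling}, it suffices to obtain from this system a profile space of dimension $\Omega(N)$ with bounded amplification against $N^{\Omega(1)}$ coordinates.

(a) Make the inputs and outputs visible, so that $V=\{(x,Mx):x\in\R^N\}$. Let $S_1$ and $S_2$ be sets of inputs and outputs, each of size at most $N^c/4$. The corresponding submatrix of $U$ has Frobenius norm at most $\frac14$. Hence
\[
\norm{(Mx_{S_1})_{S_2^c}}\ge\big(1-\tfrac14-\tfrac12\big)\norm{x_{S_1}}.
\]
Since $\norm M\le\frac32$, this gives $\norm{x_{S_1}}\le4\norm{(Mx)_{S_2^c}}+6\norm{x_{S_1^c}}$. Together with $\norm{(x,Mx)}\le2\norm x$, it yields $\Lambda(V,N^c/4)\le22$.

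(b) Make only the inputs visible, and add equations that set the outputs to zero. Then $V=\ker M$ has dimension at least $N/2$, and $\Lambda(V,cN)=O(1)$ by Lemma~\ref{lem:rip}.
\end{proof}

\section{Appendix - Construction Proofs}\label{app:upper}
Let $G=I_4-\frac12\mathbf 1\mathbf 1\T$, a symmetric orthogonal matrix with entries $\pm\frac12$. For $N=4^m$, the matrix $H=G^{\otimes m}$ is orthogonal with entries $\pm N^{-1/2}$. It is a version of the Walsh--Hadamard matrix.

\subsection{A Robust Subspace}
\begin{lemma}\label{lem:tanner}
Let $\mathcal C\subseteq\R^b$ be the kernel of an integer matrix of weight $w$. Suppose it has codimension at most $\beta b$ and $\Lambda(\mathcal C,\eta b)\le\Lambda_0$, where $\eta\in(0,1)$ and $\lambda:=16/(\eta^2b)\le1$. For every multiple $N$ of $b$, there is an integer matrix of weight at most $2w$ whose kernel $T\subseteq\R^N$ has codimension at most $2\beta N$ and the following property. For every $S$ with $|S|\le\eta^2N/2$ and every $j\ge0$, there is a set $S_j$ with $|S_j|\le\lambda^jN$ such that
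\[
\norm{x_{S_j^c}}\le\Lambda_0^{\,j+1}\norm{x_{S^c}}\qquad\text{for all }x\in T .
\]
\end{lemma}
\begin{proof}
Identify the coordinates with the edges of the graph from (F3), with $n_0=N/b$. Let $T$ consist of the vectors whose restriction to the $b$ edges at each vertex, in a fixed order, lies in $\mathcal C$. There are $2n_0$ vertices and each edge has two endpoints, which gives the bounds on codimension and weight.

Let $Q_0$ be the set of left vertices with more than $\eta b$ edges in $S$. Then $|Q_0|\le\eta n_0/2$. Given $Q_j$, let $S_j$ be the set of edges that meet $Q_j$. Let $Q_{j+1}$ be the set of vertices on the opposite side with more than $\eta b$ edges in $S_j$. The stars on one side partition the edges. Applying the hypothesis on $\mathcal C$ at every vertex of that side outside the chosen set, and summing squares, gives
\[
\norm{x_{S_0^c}}\le\Lambda_0\norm{x_{S^c}},\qquad\norm{x_{S_{j+1}^c}}\le\Lambda_0\norm{x_{S_j^c}} .
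\]

Suppose $|Q_j|\le\eta n_0/2$. The number of edges from a vertex on the opposite side into $Q_j$ has mean at most $\eta b/2$. By (F3), its squared deviations from the mean sum to at most $4b|Q_j|$. Thus $|Q_{j+1}|(\eta b/2)^2\le4b|Q_j|$, that is, $|Q_{j+1}|\le\lambda|Q_j|$. By induction, $|S_j|=b|Q_j|\le\lambda^jN$.
\end{proof}

\begin{lemma}\label{lem:assembly}
Fix $\beta$ and $\eta$, and let $N=4^m$ be large. Let $b$ be the power of $4$ in $[\log^6N,4\log^6N)$. Take $\mathcal C$ and $T$ as in Lemma~\ref{lem:tanner}, and $\Omega$ as in (F2). Then $U=T\cap\ker H_\Omega$ has codimension at most $3\beta N$, and
\[
\Lambda(U,\eta^2N/2)\le\Lambda_0^2\sqrt{1+4/\beta}.
\]
\end{lemma}
\begin{proof}
The codimensions add to at most $3\beta N$. Let $|S|\le\eta^2N/2$. For large $N$ we have $\lambda\le1/\log^5N$, so $|S_1|\le N/\log^5N$. The matrix $\sqrt{2/\beta}\,H_\Omega$ has squared norm $2/\beta$. For $x\in U$, Lemmas~\ref{lem:rip} and~\ref{lem:tanner} give
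\[
\norm x\le\sqrt{1+4/\beta}\,\norm{x_{S_1^c}}\le\sqrt{1+4/\beta}\,\Lambda_0^2\norm{x_{S^c}}.\qedhere
\]
\end{proof}

\subsection{Removing the Dense Equations}
The rows of $H_\Omega$ involve all $N$ coordinates. The next lemma replaces them at a small cost in dimension.

\begin{lemma}\label{lem:hadamard}
Fix $\beta\in(0,1)$ and let $N=4^m$ be large. There are $N\times N$ integer matrices $Q$ and $R$ of weight $\exp(O_\beta(\sqrt{m\log m}))$, and a scalar $\gamma>0$, such that
\[
\dim\ker Q\ge(1-\beta)N,\qquad Rx=\gamma Hx\quad\text{for all }x\in\ker Q .
\]
\end{lemma}
\begin{proof}
Let $g=\lceil\log m\rceil$, and split the $m$ tensor factors into $M=\lceil m/g\rceil$ groups of size at most $g$. Let $H_i$ act as $G$ on each factor in group $i$ and as the identity elsewhere. The $H_i$ are commuting symmetric involutions whose product is $H$. Put
\[
J=\sum_{i=1}^M\frac{I-H_i}{2}.
\]
Tensor products of eigenvectors of $G$ form a common orthonormal eigenbasis. On a basis vector with $J$-eigenvalue $z$, the matrix $H$ acts as $(-1)^z$.

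For a uniformly random basis vector, $z$ is a sum of $M$ independent $\{0,1\}$ variables, so its variance is at most $M/4$. Let $r=\lceil\sqrt{M/\beta}\,\rceil$, which is at most $M$ for large $m$. By Chebyshev's inequality, there is an integer $a\in[0,M]$ such that $z\in\{a,\dots,a+r\}$ with probability at least $1-\beta$. Define
\[
D_j=2^{g+1}\big(J-(a+j)I\big),\qquad Q=D_0D_1\cdots D_r,
\]
\[
R=\sum_{j=0}^r(-1)^j\,\frac{r!}{j!}\,2^{g(r-j)}D_0\cdots D_{j-1},
\]
where the empty product is $I$. The kernel of $Q$ is spanned by the basis vectors with $z\in\{a,\dots,a+r\}$, so it has the required dimension. On such a vector, the binomial theorem shows that $R$ acts as
\[
r!\,2^{gr}\sum_{j=0}^r(-2)^j\binom{z-a}{j}=r!\,2^{gr}(-1)^{z-a}.
\]
After replacing $R$ by $(-1)^aR$, we obtain $R=\gamma H$ on $\ker Q$ with $\gamma=r!\,2^{gr}$.

It remains to bound the weights. If group $i$ has size $g_i$, then each row and column of $H_i$ has $4^{g_i}$ nonzero entries, all equal to $\pm2^{-g_i}$. So $2^gH_i$ is an integer matrix of weight at most $4^g$. For $0\le j\le r$, the matrix
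\[
D_j=2^g(M-2a-2j)I-\sum_i2^gH_i
\]
is therefore an integer matrix of weight at most $w_0=4M4^g$. Weight is subadditive and submultiplicative. Hence $Q$ has weight at most $w_0^{r+1}$, and $R$ has weight at most $\sum_{j=0}^r(r2^g)^{r-j}w_0^j\le w_0^{r+1}$. Finally, $(r+1)\log w_0=O_\beta(\sqrt{m/\log m}\cdot\log m)$.
\end{proof}

\begin{lemma}\label{lem:constant}
For every $\alpha\in(0,1)$ there are $\eta\in(0,1)$ and $C_1\ge1$ with the following property. For every large power $N$ of $4$, some integer matrix of weight at most $\exp(C_1\sqrt{\log N\log\log N})$ has a kernel $V\subseteq\R^N$ of codimension at most $\alpha N$ with $\Lambda(V,\eta N)\le C_1$.
\end{lemma}
\begin{proof}
Let $\beta=\alpha/4$. In Lemma~\ref{lem:assembly}, take $\mathcal C$ to be the kernel of the sign matrix from (F1). That matrix has weight at most $b$, and $\mathcal C$ has bounded amplification by Lemma~\ref{lem:rip}. By Lemma~\ref{lem:hadamard},
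\[
V:=U\cap\ker Q=T\cap\ker Q\cap\ker R_\Omega .
\]
The first expression shows that $V$ has codimension at most $4\beta N$ and inherits the amplification bound of $U$. The second shows that $V$ is the kernel of an integer matrix of weight at most $2b+\exp(O_\beta(\sqrt{m\log m}))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
It suffices to treat powers of $4$. For any other $N$, use the next power of $4$ with $\alpha/4$ in place of $\alpha$, and delete the extra columns. Deleting columns does not increase the codimension, the weight or the amplification.

Take $\eta$ and $C_1$ from Lemma~\ref{lem:constant}, applied with $\alpha/2$. Let $b$ be the largest power of $4$ with $2\exp(C_1\sqrt{\log b\log\log b})\le W$. For large $W$, maximality gives $\log b=\Omega_\alpha(\log^2W/\log\log W)$, and we have $\lambda=16/(\eta^2b)\le b^{-1/2}$.

If $N\le b$, apply Lemma~\ref{lem:constant} at length $N$. Otherwise $b$ divides $N$. Apply Lemma~\ref{lem:tanner} with $\mathcal C$ given by Lemma~\ref{lem:constant} at length $b$. The resulting space $T$ has codimension at most $\alpha N$, and its matrix has weight at most $W$. For $j=\lfloor2\log N/\log b\rfloor+1$ we have $\lambda^jN<1$, so $S_j$ is empty. Therefore
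\[
\Lambda(T,\eta^2N/2)\le C_1^{\,j+1}\le C_1^2\,N^{2\log C_1/\log b}.\qedhere
\]
\end{proof}

\subsection{The Bounded Sheaf}
\begin{proof}[Proof of Theorem~\ref{thm:sheaf}]
Let $m$ be the largest integer with $8m4^m\le N$, and put $n=4^m$. Then $N<64mn$. Apply Lemma~\ref{lem:assembly} at length $n$ with $\beta=\frac16$, taking $\mathcal C$ from Lemma~\ref{lem:constant} with $\alpha=\frac16$. This gives
\[
U=\ker A\cap\ker H_\Omega,\qquad\dim U\ge n/2,\qquad\Lambda(U,\delta_0n)\le\Lambda_1,
\]
where $\delta_0$ and $\Lambda_1$ are absolute constants and $A$ is the matrix that defines $T$. Since $b=O(m^6)$, the weight $w$ of $A$ is $m^{o(1)}$. So $w^3\le m$ for large $N$.

\emph{Step 1: short equations for $U$.} We use three groups of variables.
\begin{itemize}
\item Copies $x^{(0)},\dots,x^{(m)}\in\R^n$, with equations $x^{(l)}=x^{(l-1)}$.
\item Stages $z^{(1)},\dots,z^{(m)}\in\R^n$ of the fast transform. Let $G_l$ apply $G$ to the $l$-th tensor factor, and write $z^{(0)}$ for $x^{(0)}$. The equations are $2z^{(l)}=(2G_l)z^{(l-1)}$, together with $z^{(m)}_j=0$ for $j\in\Omega$.
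\item Partial sums. Write each nonzero row of $Ax$ as a sum of $q\le w$ terms $\pm x_j$, with repetitions. Introduce $p_1,\dots,p_q$ with equations $p_u=p_{u-1}\pm x_j^{(l)}$ and $p_q=0$, where $p_0$ means $0$. Each $x_j$ occurs at most $w\le m$ times over all rows, and we use a different copy $l\in[m]$ for each occurrence.
\end{itemize}
Solutions correspond bijectively to vectors $x=x^{(0)}\in U$. There are at most $4mn$ variables and at most $4mn$ equations. Each equation has at most five variables, and each variable is in at most five equations. All nonzero coefficients are $\pm1$ or $\pm2$, and every equation has a coefficient $\pm1$.

The partial sums have total squared norm at most $w\sum_i(\sum_j|A_{ij}||x_j|)^2\le w^3\norm x^2$. Each copy and each stage has norm $\norm x$. So all variables together have squared norm at most $4m\norm x^2$.

\emph{Step 2: the sheaf.} Create a client for each variable and for each equation. Join each equation to its variables by edges with stalk $\R$. A variable has stalk $\R$ and identity restriction maps. For an equation in $q'$ variables, choose one with coefficient $\pm1$, and let the stalk $\R^{q'-1}$ hold the values of the others. The restriction maps return these values and, on the remaining edge, the value that the equation forces for the chosen variable. Their entries lie in $\{0,\pm1,\pm2\}$.

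So far there are at most $8mn\le N$ clients. To reach exactly $N$, attach to each $x_j^{(m)}$ a path of at most $64m$ further clients, with stalks $\R$ and identity maps. The maximum degree remains five.

Global sections $v$ correspond bijectively to vectors $x\in U$. Hence $\dim V\ge n/2\ge N/(128\log N)$. Each variable is stored in at most five equation stalks, so
\[
\norm v^2\le(4m+20m+64m)\norm x^2=88m\norm x^2 .
\]

\emph{Step 3: robustness.} Let $\delta=\delta_0/128$ and $|S|\le\delta N\le\delta_0mn/2$. At least $m/2$ of the copies $x^{(1)},\dots,x^{(m)}$ have at most $\delta_0n$ of their clients in $S$. Each of these contributes at least $\norm x^2/\Lambda_1^2$ to $\norm{v_{S^c}}^2$. Therefore $\Lambda(V,\delta N)^2\le176\Lambda_1^2$.
\end{proof}

\end{document}
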